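# Solving Stochastic MDPs with Sparse Rewards in Time Polylogarithmic in the Grid Size and the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid world with a few reward sources has a very short description, yet general methods for Markov Decision Processes (MDPs) take time that grows at least polynomially with the number of states or with the horizon. Bertram, Yang and Wei exploited sparse rewards in deterministic MDPs, and left stochastic transitions and negative rewards open. This paper treats both. For a class of dynamics that includes the standard slippery grid world, we compute values and policies to relative accuracy $\varepsilon$ in time polynomial in $|R|$, $1/\varepsilon$, $\log|S|$ and $\log\frac1{1-\gamma}$. Here $R$ is the set of reward sources and other special cells, $S$ is the state space, and $\gamma$ is the discount factor. An additional absolute error can be made exponentially small. The grid may be unbounded in any fixed dimension, or a planar maze with arbitrarily long walls. We also prove that without an assumption on the dynamics, the same task is NP-hard in dimension six.

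## 1 Introduction

In many planning problems an agent moves through a large, uniform space in which only a few places matter, such as goals, hazards and the corners of walls. An MDP for such a problem is specified by the coordinates of these places and a rule of motion. Its number of states can be exponential in the length of this description. The horizon $1/(1-\gamma)$ must be similarly large if distant rewards are to influence the agent.

For deterministic motion and positive rewards, Bertram, Yang and Wei [1] build the value function from distances to the reward sources. Bertram and Wei [2] remove the remaining dependence on the number of states. Under random motion, distances no longer determine values. Merging distant states is the natural substitute, but the usual analysis multiplies the resulting error by the horizon.

This paper gives a fully polynomial approximation scheme for the stochastic problem, measured against the short description. We construct a small MDP whose resolution decreases with distance from the reward sources. A randomized agent can execute each of its policies on the true grid with exponentially small error. Its best policy is nearly optimal, however often the agent returns to the sources.

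We treat the dimension and the rule of motion as fixed. The solutions are approximate, and the motion must be balanced in the sense defined next.

## 2 Background

### 2.1 Markov Decision Processes

The *dynamics* consist of a dimension $d$ and a finite action set $A$. Action $a$ moves the agent by a random step with law $p_a$, a finitely supported rational distribution on $\mathbb Z^d$ with mean $\mu_a$. Distinct actions have distinct laws. Let $W$ be the linear span of the means.

**Definition 1.** The dynamics are *balanced* if:

- **(B1)** the possible steps generate the group $\mathbb Z^d$;
- **(B2)** $\sum_a w_a\mu_a=0$ for some weights $w_a>0$;
- **(B3)** for every $a$, the space $W$ and the differences of points in the support of $p_a$ together span $\mathbb R^d$.

Thus every drift can be undone, and every direction is either steerable or noisy. If $0$ is interior to the convex hull of the means, (B2) and (B3) hold whatever the noise. Examples are the deterministic grid of [1], the slippery grid of [3], and grids with a wind weaker than the agent. The definition also covers agents that control only their variance.

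We consider two kinds of state space $S$.

- In an *open world*, $S=\mathbb Z^d$.
- In a *walled world*, $S$ is a box, or $d=2$ and $S$ is any finite union of rectangles (a *maze*). Steps lie in $\{0,\pm e_1,\dots,\pm e_d\}$, and the set of step laws is closed under reflection of each coordinate. A step out of $S$ leaves the agent in place.

An instance lists finitely many *special cells*. At such a cell, each action has an arbitrary reward and an arbitrary, explicitly listed distribution of successors. Any missing probability ends the episode. This allows goals, pits and teleporters. Every other cell follows the dynamics and pays a common reward $r_0$, which may be zero. All numbers, including coordinates and $\gamma\in(0,1)$, are rational and written in binary.

Let $R\neq\emptyset$ consist of the listed cells, their listed successors and, in a maze, the cells touching a corner of $S$. We treat all of $R$ as special and write $k=|R|$. Let $r_{\max}$ be the largest absolute reward.

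### 2.2 Value Iteration

The optimal value is the bounded solution of
$$V^*(x)=\max_a\Big[r(x,a)+\gamma\sum_y T(x,a,y)V^*(y)\Big],$$
where $T$ is the transition function. A stationary deterministic policy attains it [4]. With $H=1/(1-\gamma)$, the standard bound for value iteration is about $H$ sweeps over $S$ per digit of accuracy.

We use an equivalent undiscounted description. At each step the agent is *killed* with probability $1-\gamma$. If this happens outside $R$, it receives $v_\dagger=r_0H$. Its only other rewards come from $R$. Finite MDPs in which every policy is eventually killed can be solved in polynomial time by linear programming.

## 3 Related Work

The closest work is [1, 2], described above. For explicit transition tables, interior point methods depend polylogarithmically on $H$ but polynomially on $|S|$ [5]. Dependence on $|S|$ is unavoidable in that input model [6]. Sparse sampling [7] and multilevel Monte Carlo [8] avoid $|S|$, but their bounds are at least exponential in $H$. Planning in general succinctly described MDPs is EXPTIME-complete [9].

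Coarse models appear in multigrid methods [10], variable resolution discretization [11] and temporally extended actions [12]. Krylov [13] bounds the loss from holding controls constant in a diffusion. Controlled walks in one dimension are studied as one-counter MDPs and solvency games [14, 15]. Exact threshold questions for one-counter MDPs are at least as hard as the Positivity problem for linear recurrences [16], which is one reason to seek approximations.

Several of our tools adapt known ideas:

- Taking moves proportional to the distance from a boundary is Muller's walk on spheres [17].
- Keeping a prescribed conditional law for a hidden state is the intertwining of Rogers and Pitman [18].
- Hiding a lattice under noise by Poisson summation is familiar from Micciancio and Regev [19].
- Finite chains and games are stable under relative changes of their probabilities [20, 21]. We need a version that counts regions instead of states, and prove it with a discrete form of Tanaka's local time argument.

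We know of no earlier algorithm with the guarantee below, even for the standard slippery grid.

## 4 Methodology

Let $V^*_\varepsilon$ be the optimal value after every reward $r$, including $r_0$, is replaced by $r-\varepsilon|r|$.

**Theorem 1.** *Fix balanced dynamics. Given an open or walled instance and $\varepsilon,\zeta\in(0,1)$, a deterministic algorithm builds a table in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\zeta)$. For any starting cell $x$, the table yields a number $\hat V(x)$ and a randomized policy $\pi$ with*
$$V^*_\varepsilon(x)-\zeta\;\le\;\hat V(x)\;\le\;V^\pi(x)\;\le\;V^*(x).$$
*Computing $\hat V(x)$, and each step of $\pi$, takes time and memory polynomial in the same quantities and the length of $x$.*

If all rewards have one sign, then $V^*_\varepsilon=V^*-\varepsilon|V^*|$, so the guarantee is relative at each cell, apart from $\zeta$. With mixed signs, the loss is at most $\zeta$ plus the effect of worsening each reward by a fraction $\varepsilon$.

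We develop the method for open worlds. Walls are handled in Appendix 3, Part 3.

### 4.1 Distances and Scales

The letters $c$ and $C$ denote small and large positive constants that depend only on the dynamics. Put
$$\Xi=2kH(1+r_{\max})/(\varepsilon\zeta),\qquad L=\lceil K\log\Xi\rceil.$$
A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $(\Xi L)^Ce^{-L}$. The constant $K$ is chosen last, so that the negligible errors total less than $\zeta/2$.

Since $W$ is rational, a unimodular change of coordinates gives $W=\mathbb R^{d_1}\times\{0\}$. Write $v=(v',v'')$ accordingly.

**Definition 2.** Let $\|v\|=\max(|v'|_\infty^{1/2},|v''|_\infty)$. This satisfies the triangle inequality. Let $\rho(x)$ be the distance from $x$ to $R$ in this metric.

A *free walk* follows the dynamics and ignores special cells and killing. Its steps are bounded, and its last $d-d_1$ coordinates are martingales under every policy. By Azuma's inequality there is $C_0\ge1$ such that, except with negligible probability,
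$$\text{a free walk of at most } n \text{ steps stays within } C_0\sqrt{nL} \text{ of its start.}\tag{1}$$

**Definition 3.** The *time scale* of $x$ is
$$t(x)=\big\lfloor\min\{\rho(x)^2/(10^4C_0^2L),\,H\}\big\rfloor .$$
The *safe ball* of $x$ has center $x$ and radius $10C_0\sqrt{t(x)L}\le\rho(x)/10$.

If $t(x)\ge4$, the time scale throughout the safe ball is within a factor two of $t(x)$. With $\rho_{\max}=100C_0L\sqrt H$, we also have
$$\rho(x)\le CL\sqrt{t(x)+1}\quad\text{whenever }\rho(x)\le\rho_{\max}.\tag{2}$$

We choose the following parameters in order:
$$n_0=k^2(CL)^{4d+1},\quad \eta=\frac{\varepsilon}{3n_0},\quad \delta=\frac{c\eta}{L},\quad \alpha=\frac{c\delta^2}{L},\quad \beta=\frac{c\alpha^2\delta^2}{L^2},\quad t_0=\frac1\beta.\tag{3}$$
Here $\alpha$ and $\beta$ are rounded down to powers of two. All these parameters and their inverses are polynomially bounded in $kL/\varepsilon$.

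### 4.2 Merging Nearby Agents

For probability laws, write $P'\approx_\lambda P$ if $\sum_\omega\big(|P'(\omega)-P(\omega)|-\lambda P(\omega)\big)^+$ is negligible. This relation is preserved when the same map is applied to both laws.

**Theorem 2.** *Let $\sqrt{L/t}\le\kappa\le c/L$ and $\|y-x\|\le\kappa\sqrt t$. Let $P$ be the law of a $t$-step free walk from $x$ under a deterministic policy. One can jointly construct a leader path from $x$ and a follower from $y$ such that:*

1. *the follower is a free walk under a randomized policy;*
2. *the leader path has a law $P'\approx_{C\kappa L}P$;*
3. *except with negligible probability, the follower stops exactly at the leader's endpoint, after between $t$ and $(1+C\kappa)t$ steps.*

Appendix 1 contains the proof.

### 4.3 Restricting Positions to a Sparse Lattice

**Definition 4.** A *dither of size $s$* consists of $L$ runs of each action. Each run independently has length $n\in\{0,\dots,s-1\}$, with probability proportional to $\gamma^{-n}$. Given that the agent survives, these lengths are independent and uniform. Let $\nu_s$ be the law of the displacement given survival, and let $\nu_0$ be the point mass at $0$. For $s\ge1$, put
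$$\Lambda_s=\lceil cs\rceil\,\mathbb Z^{d_1}\times\lceil c\sqrt s\,\rceil\,\mathbb Z^{d-d_1}.$$

By (1), a sample of $\nu_s$ has size at most $CL\sqrt s$, except with negligible probability.

**Theorem 3.** *Let $1\le s\le CH$ and $f=f_0*\nu_s$, where $f_0$ is a probability law on at most $(\Xi L)^C$ points of $\mathbb Z^d$. Let $f^\circ=[\mathbb Z^d:\Lambda_s]\,f\,\mathbf 1_{\Lambda_s}$. Then $f^\circ*\nu_s-f*\nu_s$ has negligible $\ell^1$ norm.*

Appendix 2 contains the proof. After two dithers, the agent may therefore regard its position as a lattice point plus an independent dither.

### 4.4 The Coarse MDP

**Definition 5.** A *coarse state* is a pair $(g,\tau)$ with $g\in S$. Either $\tau=0$, or $\tau\ge t_0$ is a power of two with $t(g)/8\le\tau\le4t(g)$. It represents an agent at $g+D$, where $D\sim\nu_{\beta\tau}$. There are three kinds of move.

- **Step**, allowed if $\tau=0$ and $t(g)\le4t_0$. Take one action of the original MDP, keeping $\tau=0$.
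- **Reveal**, allowed if $\tau>0$ and $t(g)\le4t_0$. Move to $(g+D,0)$. This takes no time.
- **Leap** $(a,\tau')$, allowed for powers of two $\tau'\ge t_0$ with $t(g)/4\le\tau'\le2t(g)$. This represents $m=\alpha\tau'$ steps of $a$, with sum $Z$, followed by two dithers $D_1,D_2$ of size $s=\beta\tau'$. With the probability of being killed during these steps, the process ends and pays $v_\dagger$. Otherwise it moves to $(g',\tau')$ with $g'\sim f^\circ$, where $f$ is the law of $g+D+Z+D_1$.

In reveals and leaps, we discard outcomes outside the safe ball of $g$ and renormalize.

By Theorem 3, a leap can be coupled with the steps it represents so that, except with negligible probability,
$$g'+D_2'=g+D+Z+D_1+D_2,\qquad D_2'\sim\nu_s.\tag{4}$$
Each side involves at most $t(g)$ steps, so the discarded mass is negligible by (1). Every coarse state has a move, and every move leads to a coarse state or ends the process. Let $U$ be the optimal value of the coarse MDP.

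**Theorem 4.** *An agent on the true grid, started at $g+D$, can execute any coarse policy from $(g,\tau)$ with a negligible change in expected reward.*

**Theorem 5.** *For every $x$, we have $V^*_\varepsilon(x)\le U(x,0)+\mathrm{negl}$.*

These are proved in Appendices 2 and 3 respectively.

#### 4.4.1 Algorithm

> **Algorithm** `Coarse`
>
> 1. List the coarse states $(g,0)$ with $\rho(g)\le CL\sqrt{t_0}$.
> 2. For $\tau>0$, list the coarse states $(g,\tau)$ with $g\in\Lambda_{\beta\tau}$ and $\rho(g)\le CL\sqrt\tau$.
> 3. Make every state with $\rho(g)>\rho_{\max}$ terminal, with payoff $v_\dagger$.
> 4. Compute the transitions of the listed states, and solve this MDP by linear programming.
> 5. On query $x$, evaluate $(x,0)$, looking one move ahead if it is not terminal. Return the result minus $\zeta/2$.

Lines 1 and 2 suffice because, by (2), every move from a nonterminal state stays within the list. Line 3 discards places from which no special cell is likely to be reached. Line 4 produces the table. The policy $\pi$ executes the optimal coarse policy using Theorem 4, and acts arbitrarily after reaching a terminal state of line 3. Appendix 2 bounds the cost and deduces Theorem 1.

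### 4.5 Unbalanced Dynamics

**Theorem 6.** *There are fixed dynamics with $d=6$ and seven actions, satisfying (B1), for which computing $\hat V(0)$ as in Theorem 1 is NP-hard. This holds in open worlds with $\varepsilon=1/2$ and $\zeta=1/4$.*

Appendix 4 contains the proof.

## 5 Performance

The table has $(k/\varepsilon)^{O(d)}L^{O(d^2)}$ states. The number of reward sources enters polynomially. The number of cells affects only the length of the coordinates. The discount factor enters through $\log H$ and its own bit length. In contrast, simply deleting the cells too far away to matter leaves a number of states polynomial in $H$.

These are proved bounds, and we have run no experiments. The exponents are large, so we do not claim that the algorithm is practical in this form.

## 6 Conclusion

Sparse rewards make balanced stochastic grid MDPs approximable in time polynomial in their description. This holds with penalties, step costs and long walls, and for exponentially long horizons. Some restriction on the dynamics is necessary unless P = NP.

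We have not settled the case of irreversible drift with noise in every direction. Nor have we determined whether the dependence on $1/\varepsilon$ can be made polylogarithmic for the standard slippery grid.

## Appendix 1: Merging Proof

We prove Theorem 2. Let $\Delta$ be the follower's position minus the leader's, and let $|\cdot|$ be the Euclidean norm. A *solo* step is taken by the follower alone.

**Steering.** By (B2), each vector of $W$ is a nonnegative combination of the means, with coefficients summing to at most $C$ times its length. The follower can therefore cancel $\Delta'$ in expectation, up to $O(1)$, with at most $C\kappa^2t$ solo steps. By Hoeffding's inequality, except with negligible probability it then has
$$|\Delta|\le b:=C\kappa\sqrt{tL}.$$
The hypotheses give $L\le b\le C\kappa t$.

**Removing the remaining offset.** We use two facts.

First, the steps generate $\mathbb Z^d$ as a semigroup. Indeed, the weights in (B2) can be taken rational. Clearing denominators in $\sum_{a,z}w_ap_a(z)z=0$ then writes the negative of each step as a sum of steps, and (B1) applies.

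Second, for each $a$, the means and the differences of support points of $p_a$ positively span $\mathbb R^d$, by (B2) and (B3). By compactness there is $c_0>0$ such that every unit vector has inner product at most $-c_0$ with one of them.

Let $b_0$ be a large constant, and put $q=C_1b/t$, with $C_1$ chosen below. Since $q\le C\kappa$, it is smaller than every positive $p_a(z)$. While $\Delta\ne0$, perform the first applicable operation:

1. If $|\Delta|\le b_0$, take a sequence of solo steps of bounded length that makes $\Delta=0$ with probability at least $c$. The first fact supplies one.
2. If $\mu_a\cdot\Delta\le-c_0|\Delta|$ for some $a$, take a solo step with that action.
3. Take joint steps until a *swap* occurs. In a joint step, the follower plays the leader's action $a$. Choose $z_1,z_2$ in its support with $(z_1-z_2)\cdot\Delta\le-c_0|\Delta|$. The leader copies the follower's step, except that a step $z_1$ is replaced by $z_2$ with probability $q/p_a(z_1)$. This replacement is a swap.

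Once $\Delta=0$, the follower plays the leader's actions and the leader copies its steps exactly. The construction ends after the leader's $t$-th step.

Consider the potential equal to $|\Delta|+M$ for $\Delta\neq0$ and to $0$ at $\Delta=0$. We have
$$|\Delta+z|\le|\Delta|+\frac{z\cdot\Delta}{|\Delta|}+\frac{|z|^2}{2|\Delta|}.$$
Hence, for large $b_0$, operations 2 and 3 decrease the expected potential by at least $c_0/2$. For a large constant $M$, so does operation 1. The increments are bounded. By Azuma's inequality, if the leader were allowed to continue indefinitely, merging would take at most $Cb$ operations, except with negligible probability.

Each joint step before merging produces a swap with probability $q$. For large $C_1$, a Chernoff bound shows that $t$ such trials produce more than $Cb$ swaps, except with negligible probability. So the agents merge before the leader finishes. The number of solo steps is at most $C\kappa^2t+Cb\le C\kappa t$. This proves claims 1 and 3.

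**The leader's law.** Given the whole past, the leader's next step has probabilities $p_a(z)(1+O(q))$. The same therefore holds given only the leader's past. Thus $\log(P'/P)$ is a sum of $t$ terms of size $O(q)$, each with conditional mean $O(q^2)$ under either law. Outside a set negligible under both laws, Azuma's inequality gives
$$|\log(P'/P)|\le C\big(q\sqrt{tL}+q^2t\big)\le C\kappa L.$$
This proves claim 2. ∎

## Appendix 2: Detailed Construction

### Proof of Theorem 3

Write $\hat p(\theta)=\sum_zp(z)e^{i\theta\cdot z}$. We claim that on $[-\pi,\pi]^d$,
$$\max_a|1-\hat p_a(\theta)|\ge c\big(|\theta'|+|\theta''|^2\big).\tag{5}$$
By (B1), the left side vanishes only at $0$. By compactness it suffices to consider small $\theta$. There, (B1) gives $\sum_a\operatorname{Re}(1-\hat p_a(\theta))\ge c|\theta|^2$. Also $\operatorname{Im}\hat p_a(\theta)=\theta\cdot\mu_a+O(|\theta|^3)$, and $\max_a|\theta\cdot\mu_a|\ge c|\theta'|$. Together these give (5).

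The dither has transform
$$\hat\nu_s(\theta)=\prod_a\Big(\frac1s\sum_{n<s}\hat p_a(\theta)^n\Big)^L.$$
Each average has modulus at most $\min\{1,\,2/(s|1-\hat p_a(\theta)|)\}$. So $|\hat\nu_s|\le e^{-L}$ outside the set
$$\Omega_s=\{|\theta'|_\infty\le C/s,\ |\theta''|_\infty\le C/\sqrt s\}.$$

Let $\Lambda^*$ be the finite group of frequencies, modulo $2\pi$, that are trivial on $\Lambda_s$. If the constant in $\Lambda_s$ is small enough, no two points of $\Omega_s$ differ by a nonzero element of $\Lambda^*$. Poisson summation gives
$$\big(\widehat{f^\circ}(\theta)-\hat f(\theta)\big)\hat\nu_s(\theta)=\sum_{\lambda\in\Lambda^*\setminus\{0\}}\hat f(\theta+\lambda)\,\hat\nu_s(\theta).$$
Since $|\hat f|\le|\hat\nu_s|$, every term has modulus at most $e^{-L}$. Fourier inversion bounds $|f^\circ*\nu_s-f*\nu_s|$ pointwise by $|\Lambda^*|e^{-L}$. Both $|\Lambda^*|$ and the size of the support are at most $(\Xi L)^C$. ∎

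### Proof of Theorem 4

The agent remembers a coarse state. It performs a step directly, and a reveal by reading its position. For a leap, it plays the $m$ steps and the two dithers and arrives at some cell $y$. It then draws $g'$ with probability proportional to
$$f^\circ(g')\,\nu_s(y-g').$$

Suppose that before a leap, given the coarse history, the agent's offset from $g$ has law $\nu_{\beta\tau}$. By (1), it touches $R$ during the leap with negligible probability. Given survival, $y$ then has law $f*\nu_s$, which is negligibly far from $f^\circ*\nu_s$. The rule above is the conditional law of $g'$ given $y$ in the latter mixture. Hence $(g',\,y-g')$ has law $f^\circ\otimes\nu_s$, up to negligible total variation.

This gives the correct coarse transition and restores the assumption on the offset. Reveals have negligible error, and steps have none. Of any two consecutive moves, one kills with probability at least $1/H$. So the number of moves has a geometric tail on the scale $H$, and the accumulated error in expected reward is negligible. ∎

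### Time and Memory Complexity

There are $O(L)$ values of $\tau$. A ball of radius $CL\sqrt\tau$ contains at most $(CL^2/\beta)^d$ points of $\Lambda_{\beta\tau}$. The same bound counts the cells in a ball of radius $CL\sqrt{t_0}$. The table therefore has at most $kL(CL^2/\beta)^d$ states.

A leap requires the values of $f$ at the polynomially many lattice points in the safe ball. That ball is a box, and we apply discrete Fourier inversion modulo its side lengths. The periodization error is at most the mass outside the ball, which is negligible. Omitting frequencies outside $\Omega_s$ costs at most $e^{-L}$, and only $(CL/\beta)^d$ frequencies remain.

Each transform value is a product of powers and geometric sums. Repeated squaring computes it to $O(L)$ bits in polynomial time. The same methods evaluate $\nu_s$ and the survival probability of a leap,
$$\gamma^m\Big(s\Big/\sum_{n<s}\gamma^{-n}\Big)^{2|A|L}.\tag{6}$$
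Run lengths can be sampled by bisection. Rounding all distributions to rational ones with $O(L)$ bits changes values negligibly. Thus the table, the queries and the agent's sampling all take polynomial time.

### Proof of Theorem 1

Start from a coarse state with $\rho(g)\ge\rho_{\max}/2$. By (1), the true agent reaches $R$ within $LH$ steps with negligible probability. It survives that long with negligible probability too. Every true policy therefore earns $v_\dagger\pm\mathrm{negl}$, and Theorem 4 gives
$$U(g,\tau)=v_\dagger\pm\mathrm{negl}\qquad\text{if }\rho(g)\ge\rho_{\max}/2.\tag{7}$$
So line 3 has a negligible effect. Both $\hat V(x)+\zeta/2$ and $V^\pi(x)$ equal $U(x,0)\pm\mathrm{negl}$. Theorem 5 now gives the stated inequalities. ∎

## Appendix 3: Proof of Algorithm

We prove Theorem 5 in two parts. Part 1 shows that the coarse MDP can track a true policy for $t(x)$ steps. Part 2 shows that the tracking errors do not build up. Part 3 extends everything to walls.

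### Part 1: Tracking a policy

If $t(x)\ge t_0/2$, let $\mathcal N(x)$ be the set of coarse states $(g,\tau)$ with $\|g-x\|\le\delta\sqrt{t(x)}$. Otherwise let $\mathcal N(x)=\{(x,0)\}$. Write $\dagger$ for the outcome of being killed, and define
$$F(x)=\min_{\mathcal N(x)}U,\qquad F(\dagger)=v_\dagger.$$
Note that $F(x)\le U(x,0)$.

**Theorem 7.** *Suppose $t=t(x)\ge t_0/2$. Let $X\in S\cup\{\dagger\}$ be the outcome of $t$ steps of a stationary deterministic policy from $x$. Put*
$$u=\mathbb EF(X),\qquad \sigma=\mathbb E|F(X)-u|.$$
*If $\delta\le\kappa\le c/L$, every coarse state $(g,\tau)$ with $\|g-x\|\le\kappa\sqrt t$ satisfies*
$$U(g,\tau)\ge u-C_2\kappa L\sigma-\mathrm{negl},$$
*where $C_2$ is a constant.*

*Proof.* We first construct a coarse policy with killing suppressed. All walks below stay in the safe ball of $x$, except with negligible probability, so we may treat them as free. We stop the construction if any negligible exception occurs.

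*Case 1: $t<t_0$.* If $\tau>0$, reveal. This moves $g$ by at most $CL\sqrt{\beta t}\le\delta\sqrt t$. Then use single steps to act as the follower of Theorem 2, with parameter $2\kappa$. These moves are allowed because time scales in the safe ball are at most $2t$. The final state is $(y,0)\in\mathcal N(y)$, where $y$ is the leader's endpoint.

*Case 2: $t\ge t_0$.* Let $\tau'$ be the power of two in $(t/2,t]$, and put $m=\alpha\tau'$. Leaps of scale $\tau'$ are allowed throughout the safe ball. The coarse policy simulates the leader and the follower of Theorem 2, with the follower starting at $g$.

The simulation draws the follower's steps from one queue per action. When the follower needs a step of $a$ and that queue is empty, the coarse policy performs the leap $(a,\tau')$. Using (4), it couples the outcome with $m$ fresh independent steps of $a$, and puts these in the queue.

Given the entire past, each leap has the correct transition law and each new block has law $p_a^{\otimes m}$. The simulated agents see only the entries they have consumed and their own randomness. Their joint law is therefore the one in Theorem 2.

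The follower takes at most $2t$ steps, so there are at most $C/\alpha$ leaps. By (4), the displacement of each leap differs from the sum of its block by at most $CL\sqrt{\beta t}$. By (1), the unread entries of each queue sum to a vector of size at most $C\sqrt{mL}$. By (3), the coarse position thus always lies within
$$CL\sqrt{\beta t}/\alpha+C\sqrt{\alpha tL}\le\tfrac12\delta\sqrt t$$
of the follower. The leader's endpoint $y$ has $t(y)\ge t/2\ge t_0/2$. So the final coarse state belongs to $\mathcal N(y)$.

*Restoring killing.* By (6), a leap is survived with probability $\gamma^j$ for some real $j\in[m,\,m+2|A|L\beta\tau']$. The unread entries and the dithers add at most $C\alpha t+CL\beta t/\alpha\le\delta t$ to the follower's duration. In both cases, a realization is therefore survived with probability $\gamma^n$, where $t\le n\le(1+C\kappa)t$. Since $t\le H$,
$$1-C\kappa\le\frac{\gamma^n}{\gamma^t}\le1,\qquad 1\le\frac{1-\gamma^n}{1-\gamma^t}\le1+C\kappa.$$

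Let $X'$ be the leader's endpoint if the coarse process survives, and $\dagger$ otherwise. Its law $P'$ and the law $P$ of $X$ satisfy $P'\approx_{C\kappa L}P$. No special cell is visited, so optimality of $U$ gives $U(g,\tau)\ge\mathbb EF(X')-\mathrm{negl}$. Both laws have total mass one, so
$$\mathbb EF(X')-u=\sum_\omega\big(P'(\omega)-P(\omega)\big)\big(F(\omega)-u\big)\ge-C\kappa L\sigma-\mathrm{negl}.\qquad∎$$

### Part 2: Absorbing the errors

The agent may pass through one region exponentially often, so we cannot simply add up the errors of Theorem 7. We instead apply a concave function with one kink for each region.

**Regions.** Let $\kappa_0=c/L$, with $3C_2\kappa_0L\le1/4$ and $3\kappa_0$ in the range of Theorem 7. Consider the cells with $t(x)\ge t_0/2$ and $\rho(x)\le\rho_{\max}$. Group them by the power of two $\tau$ with $\tau\le t(x)<2\tau$. Divide each group by a grid of boxes of diameter $\kappa_0\sqrt\tau$, and call the nonempty pieces *regions*.

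By (2), each group has at most $k(CL/\kappa_0)^{2d}$ regions. There are therefore at most $k(CL)^{4d+1}\le n_0$ regions in all. This count does not depend on $\delta$.

For each region $Q$, let $c_Q=\min_{x\in Q}F(x)$. Define
$$\psi(v)=v-\eta\sum_Q\big(|v-c_Q|-|c_Q|\big),\qquad \Psi=\psi\circ F.$$
Put $\varepsilon'=\varepsilon/3$. The function $\psi$ is concave, satisfies $\psi(0)=0$, and has slopes in $[1-\varepsilon',1+\varepsilon']$. Fix a stationary deterministic policy attaining $V^*_{\varepsilon'}$.

**Cells with $t(x)\ge t_0/2$.** With $X,u,\sigma$ as in Theorem 7 for this policy, we claim that
$$\Psi(x)\ge\mathbb E\Psi(X)-\mathrm{negl}.\tag{8}$$
If $\rho(x)>\rho_{\max}$, both $\Psi(x)$ and $\mathbb E\Psi(X)$ equal $\psi(v_\dagger)\pm\mathrm{negl}$, by (7). If $F(x)\ge u$, the claim follows from Jensen's inequality.

It remains to treat $x\in Q$ with $F(x)<u$. For every $x'\in Q$, all states in $\mathcal N(x')$ lie within $3\kappa_0\sqrt{t(x)}$ of $x$. Theorem 7 with $\kappa=3\kappa_0$ gives
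$$u-\sigma/4-\mathrm{negl}\le c_Q\le F(x)<u.$$
The kink $c_Q$ is thus close to $u$, and
$$\mathbb E|F(X)-c_Q|-|u-c_Q|\ge\sigma-2|u-c_Q|\ge\sigma/2-\mathrm{negl}.$$
Applying Jensen's inequality to the other terms of $\psi$, we obtain
$$\mathbb E\Psi(X)\le\psi(u)-\eta\sigma/2+\mathrm{negl}.$$
On the other hand, Theorem 7 with $\kappa=\delta$ gives
$$\Psi(x)\ge\psi(u)-2C_2\delta L\sigma-\mathrm{negl}.$$
By (3), $2C_2\delta L\le\eta/2$. This proves (8).

**Cells with $t(x)<t_0/2$.** Here $F(x)=U(x,0)$ and single steps are allowed. For every action $a$,
$$F(x)\ge r(x,a)+\gamma\sum_yT(x,a,y)F(y).$$
The slope bounds, concavity and $\psi(0)=0$ give
$$\Psi(x)\ge r(x,a)-\varepsilon'|r(x,a)|+\gamma\sum_yT(x,a,y)\Psi(y).\tag{9}$$

**Summation.** Follow the fixed policy in stages, of length $t(x)$ where (8) applies and of length one where (9) applies. Note that $\Psi(\dagger)\ge v_\dagger-\varepsilon'|v_\dagger|$. In both cases, therefore, $\Psi(x)$ is at least the expected worsened reward of the stage plus the discounted expectation of $\Psi$ afterwards, up to a negligible error. The function $\Psi$ is bounded, and the expected number of stages is at most $H$. Hence
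$$V^*_{\varepsilon'}(x)\le\Psi(x)+\mathrm{negl}\le\psi(U(x,0))+\mathrm{negl}.$$

We have $\psi(U(x,0))=\lambda U(x,0)$ for some $\lambda\in[1-\varepsilon',1+\varepsilon']$. Since $\varepsilon'\le1/3$, every real $r$ satisfies $(r-\varepsilon'|r|)/\lambda\ge r-\varepsilon|r|$. Optimal values are monotone and positively homogeneous in the rewards, so
$$V^*_\varepsilon(x)\le V^*_{\varepsilon'}(x)/\lambda\le U(x,0)+\mathrm{negl}.$$
This proves Theorem 5. ∎

### Part 3: Walls

Reflection symmetry makes $W$ a coordinate subspace, so Section 4.1 needs only a permutation of coordinates. We continue to measure $\rho$ in $\mathbb Z^d$, ignoring walls. Single steps use the true transitions and need no change.

**Folding.** Consider a cell $x$ of a maze with $t(x)\ge t_0/8$. The ball of radius $\rho(x)/2$ around $x$ contains no corner. The walls inside it are therefore parallel lines that cross it completely. The component of $x$ in this ball is its intersection with a strip, a half-plane or the whole plane.

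Let $\varphi_x$ fold $\mathbb Z^2$ onto that strip, half-plane or plane by repeated reflection in its walls, which lie at half-integer coordinates. If $S$ is a box, let $\varphi_x$ fold $\mathbb Z^d$ onto $S$. Let $J_p$ be the coordinate reflection that the fold applies at $p$.

A free walk playing $a$ at $p$ folds to a walled walk playing $J_pa$ at $\varphi_x(p)$. In particular, crossing a wall folds to staying in place. Conversely, a walled walk can be unfolded by sampling each free step from its conditional law given the observed move. Folding does not increase distances, so (1) applies while the walk remains in this ball. That is enough for every use of (1), including (7).

Three changes now complete the proof.

1. **Coarse states.** The state $(g,\tau)$ represents an agent at $\varphi_g(g+D)$, and the agent remembers $D$. Outcomes of reveals and leaps are computed as before and then folded. If a leap draws $p$ and $g'=\varphi_g(p)$, the agent is at
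$$\varphi_g(p+D_2)=\varphi_{g'}(g'+J_pD_2),$$
except with negligible probability. The law $\nu_s$ is invariant under reflections, so Theorem 4 still holds.

2. **Tracking.** In $\mathcal N(x)$ and Theorem 7, a bound on $\|g-x\|$ now means that $g=\varphi_x(p)$ for some $p$ within that distance of $x$. We run the proof of Theorem 7 in the unfolded picture around $x$. A leap at an unfolded position $p$ is the reflection by $J_p$ of a leap at $\varphi_x(p)$. The coupling (4) is preserved by this reflection.

3. **Counting.** There are $O(k^2)$ different folds. Listing all folded lattice points enlarges the table by that factor. The box defining a region meets $O(k)$ strips, and we split the region accordingly. The choice of $n_0$ in (3) already allows for this.

With these changes, Theorem 1 holds for walled worlds. ∎

## Appendix 4: Hardness Proof

We prove Theorem 6. Write cells as $(z,h,w)\in\mathbb Z^4\times\mathbb Z\times\mathbb Z$, and let $v=(1,-1,1,-1)$. Four *noisy* actions add $(e_i,0,\xi)$, where $\xi$ is a fair bit. Three deterministic actions add $(v,1,0)$, $(0,1,0)$ and $(0,0,2)$. These steps generate $\mathbb Z^6$.

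We reduce from the NP-complete problem Subset Sum, with positive integers $b_1,\dots,b_n$ and target $B$, where $0\le B\le M=\sum_ib_i$.

**Layers.** A *register* with level $j$ and content $u\in\{0,\dots,M\}$ is the pair $(jM+u,\,(j+1)M-u)$. In the coordinatewise order, two registers of the same level are comparable only if their contents agree. Every register of level $j$ lies below every register of level $j+1$.

For $0\le i\le n$, layer $i$ is a set of points of $\mathbb Z^4$ formed from two registers, of levels $\lceil i/2\rceil$ and $\lfloor i/2\rfloor$. For $i\ge1$, exactly one register has a higher level than in layer $i-1$; call it the *new* register. The layers are defined as follows.

- In layer $0$, both contents are $0$.
- In layer $i\ge1$, the new content equals the other content plus either $0$ or $b_i$.
- In layer $n$, the new content must also equal $B$.

Every point of layer $i$ has coordinate sum $(2i+2)M$, so a chain meets each layer at most once. Between consecutive layers of a chain, the register whose level is unchanged keeps its content. Let $\ell$ be the size of a longest chain. Then $\ell=n+1$ if the Subset Sum instance is solvable, and $\ell\le n$ otherwise.

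**The MDP.** Each layer is a union of at most two segments $\{y-jv:0\le j\le J\}$ with $J\le M$. Let $E=(2n+2)M$. For each segment, make $(y,J,E)$ a terminal cell with reward $0$. All other cells pay $-1$, and the agent starts at the origin.

Consider the vector in $\mathbb Z^4$ counting the noisy actions used so far. The agent can terminate only when this vector lies in a layer and the sum of the bits is even. The vector moves along an increasing path, so it enters at most $\ell$ layer points. On each entry the parity is a fresh fair bit. Every policy therefore fails to terminate with probability at least $2^{-\ell}$.

Conversely, the agent can follow a longest chain and finish with deterministic actions at the first layer point with even parity. This succeeds with probability $1-2^{-\ell}$, within $N=2E$ steps. Hence
$$2^{-\ell}H\le-V^*(0)\le2^{-\ell}H+N.$$

Choose $H=2^{n+3}N$, which has polynomial length. Solvable instances have $V^*(0)\ge-5N$, and so $\hat V(0)\ge-7.5N-\frac14>-8N$. Unsolvable instances have $\hat V(0)\le V^*(0)\le-8N$. Thus $\hat V(0)$ decides Subset Sum. ∎
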